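# The two-point stepsize gradient method in floating point arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a strictly convex quadratic with Hessian $A$ and condition number $\kappa$, the two-point stepsize (Barzilai–Borwein) gradient method can magnify the gradient by a factor of order $\kappa^{3/2}$. We show that this does not limit its attainable accuracy. Let each gradient carry an arbitrary error of norm at most $\nu+\delta\|A\|\|x_k-x^*\|$. If $\delta\kappa$ is below an absolute constant, then the method, without line search, reaches a gradient of norm $O(\nu)$ in a number of iterations linear in $\kappa$ and logarithmic in the accuracy gained. The constants depend on neither the dimension nor the spectrum, and all three orders are sharp.

Consequently, the Rayleigh quotient form of the method is backward stable for positive definite systems of order $n$ when $n^{3/2}\kappa u$ is small, where $u$ is the unit roundoff. The usual difference form can break down at a backward error of order $\kappa u$. One extra term, built from a bound on the gradient error, repairs it. With this term and a slope test, the adaptive algorithm of Dai and Zhang reaches the error level of the gradient on every strongly convex $C^2$ function with bounded Hessian, once the errors are small enough.

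**Keywords:** two-point stepsize gradient method, rounding errors, backward stability, nonmonotone line search

**AMS subject classification:** 65F10, 65G50, 65K05

## 1. Introduction

For the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

Barzilai and Borwein [1] proposed the iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k=\frac{s_{k-1}^Ts_{k-1}}{s_{k-1}^Ty_{k-1}}, \tag{1.2}$$

in which $g_k=\nabla f(x_k)$, $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. If $f(x)=\frac12x^TAx-b^Tx$ with $A$ positive definite, the stepsize can also be written as

$$\alpha_k=\frac{g_{k-1}^Tg_{k-1}}{g_{k-1}^TAg_{k-1}}. \tag{1.3}$$

The method is not monotone. Raydan [14] globalized it with the nonmonotone line search of [8]. Dai and Zhang [5] then designed an adaptive line search that interferes with (1.2) as rarely as possible.

The convergence theorem of [5] is stated for real computations. Its proof uses the gap between distinct machine numbers but treats all operations as exact. This leaves a basic question open. When the errors of a real computation are included, does the method converge, and to what accuracy?

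A test on function values cannot settle the matter, since it becomes unreliable when the gradient is of the order of the square root of the precision [9]. Below that level everything depends on the stepsize formula, and there are reasons for doubt. Two iterations can magnify the gradient by a factor of order $\kappa^{3/2}$, where $\kappa$ is the condition number of $A$. The rounding errors grow with the iterates, and the iteration behaves chaotically [6].

In exact arithmetic, convergence on quadratics was proved by Raydan [13] and $R$-linear convergence by Dai and Liao [4]. See [3] for the local nonquadratic case. Li and Sun [12] obtained the factor $1-1/\kappa$, with a constant whose estimate is exponential in $n$. Yang and Yuan found the sharp asymptotic factor [17] and a Lyapunov function formed from the two extreme spectral components [18].

The work closest to ours is that of Hu and Dai [11], who showed that $R$-linear convergence survives sufficiently small relative errors in the gradient. The rounding errors in $Ax-b$, however, are not small relative to the gradient near the solution. The classical rounding error analyses of steepest descent [2,15] do cover such errors, but they rely on descent at every step. We know of no counterpart for (1.2).

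This paper supplies one. Theorem 3.3 shows that on a strictly convex quadratic the method reaches the level of the errors, up to an absolute constant, if the relative precision times $\kappa$ is below an absolute constant. Section 4 deduces backward stability for (1.3) and for a guarded form of (1.2). It also proves a floating point convergence theorem for a guarded form of the algorithm of [5] on strongly convex functions. Section 5 shows that the bounds are sharp. It also shows that this stability is lost by the unguarded formula (1.2), and that theorem 3.3 fails if the stepsize may be delayed by one more iteration.

Norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants, which may differ between statements, and $a\lesssim b$ means $a\le Cb$.

## 2. The perturbed gradient iteration

Let $A$ be symmetric with $\mu I\preceq A\preceq LI$ and $\mu>0$, and put $\kappa=L/\mu$. Let $x^*$ be the minimizer and write

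$$e_k=x_k-x^*,\qquad g_k=Ae_k,\qquad [v]_i=v^TA^iv .$$

For $k=0,\dots,N$ we consider steps of the form

$$x_{k+1}=x_k-\alpha_kp_k+d_k,\qquad p_k=g_k+\xi_k\ne0. \tag{2.1}$$

The errors $\xi_k$ and $d_k$ are arbitrary, subject to

$$\|\xi_k\|\le\nu_k,\qquad L\|d_k\|\le\nu_k,\qquad \nu_k=\nu+\delta L\|e_k\|, \tag{2.2}$$

where $\nu>0$ and $\delta\ge0$. We assume that $1/(20L)\le\alpha_0\le2/\mu$. For each $k\ge1$ we assume that there is an index $j=j(k)\in\{k-1,k\}$ with

$$\frac1{20L}\le\alpha_k\le1.01\,\frac{p_j^Tp_j}{p_j^TAp_j}. \tag{2.3}$$

With $j=k-1$, condition (2.3) admits the stepsize (1.3), formed from the perturbed gradient to within one per cent. It also admits the shorter stepsize of [1], any rule that chooses between the two, and any line search that does not shorten the stepsize below $1/(20L)$. With $j=k$ it admits steepest descent steps.

We measure the initial error by

$$R=\|e_0\|+\|e_1\|+\nu/\mu .$$

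Since $L\|e_k\|\le\kappa\|g_k\|$, we have

$$\nu_k\le\nu+\delta\kappa\|g_k\|. \tag{2.4}$$

## 3. Convergence to the level of the errors

We first show how much control a delayed stepsize retains.

**Lemma 3.1.** *Let $a\ge0$, $\alpha>0$ and $z\neq0$ satisfy $\alpha[z]_3\le1.05[z]_2$. Then $q=(I-aA)z$ satisfies*

$$\alpha^2[q]_1\le1.1\,\alpha\|q\|^2+0.605\,a\|z\|^2-0.05\,\alpha\|z\|^2 .$$

*Proof.* Put $m_i=[z]_i$. The Cauchy–Schwarz inequality gives $m_1/m_0\le m_2/m_1\le m_3/m_2$, so $\alpha m_1\le1.05m_0$. Expanding, we find

$$\alpha^2[q]_1-1.1\alpha\|q\|^2=\alpha(\alpha m_1-1.1m_0)+a^2\alpha(\alpha m_3-1.1m_2)+2a(1.1\alpha m_1-\alpha^2m_2).$$

The first term on the right is at most $-0.05\alpha m_0$, and the second is nonpositive. The third is at most $0.605am_0$, because $1.1t-t^2\le0.3025$ for all real $t$. □

For $\sigma>0$, let $P_\sigma$ be the orthogonal projector onto the span of the eigenvectors of $A$ with eigenvalues at least $\sigma$. Put $z_k=A^{-1}p_k$ and, for $k\ge1$,

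$$V_k(\sigma)=[P_\sigma e_k]_{-1}+\tfrac34\,\alpha_{k-1}\|P_\sigma z_{k-1}\|^2 . \tag{3.1}$$

Let $\mathcal E_k$ be the list of the four vectors $\xi_k,\ Ld_k,\ \xi_{j(k)},\ Ld_{j(k)}$.

**Lemma 3.2.** *Let $1\le k\le N$, $j=j(k)$ and $P=P_\sigma$. Suppose that $\|(I-P)p_j\|\le\|p_j\|/10$. Then $\alpha_k\sigma\le1.05$ and*

$$V_{k+1}(\sigma)\le\Big(1-\frac{\alpha_k\sigma}{40}\Big)V_k(\sigma)-\frac{\alpha_k}{40}\big(\|Pe_k\|^2+\|Pe_j\|^2\big)+C_1\frac{\alpha_k}{\sigma}\sum_{v\in\mathcal E_k}[Pv]_{-1}, \tag{3.2}$$

*where $C_1$ is an absolute constant.*

*Proof.* By (2.3),

$$\alpha_k[Pp_j]_1\le\alpha_k[p_j]_1\le1.01\|p_j\|^2\le1.05\|Pp_j\|^2 . \tag{3.3}$$

As $Pp_j\ne0$, this gives $\alpha_k\sigma\le1.05$. We now replace every vector by its image under $P$. The recurrence (2.1) is preserved, and $\sigma I\preceq A\preceq LI$ on the range of $P$. Put

$$D_i=\alpha_i\|z_i\|^2,\qquad w^2=\sigma^{-1}\sum_{v\in\mathcal E_k}[v]_{-1}.$$

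Every $v\in\mathcal E_k$ satisfies $\|A^{-1}v\|\le w$. Hence

$$\|z_k-e_k\|\le w,\qquad \|z_j-e_j\|\le w,\qquad \|d_k\|\le w,\qquad \|A^{-1}d_k\|\le w/L\le20\alpha_kw .$$

From (2.1), these bounds and Young's inequality, we obtain

$$\begin{aligned}[e_{k+1}]_{-1}&=[e_k]_{-1}-2\alpha_ke_k^Tz_k+\alpha_k^2[z_k]_1+2e_k^TA^{-1}d_k-2\alpha_kz_k^Td_k+[d_k]_{-1}\\&\le[e_k]_{-1}-1.99D_k+\alpha_k^2[z_k]_1+C\alpha_kw^2 .\end{aligned} \tag{3.4}$$

Next write $z_k=q+h$ with $q=(I-aA)z_j$. If $j=k$, we take $a=0$ and $h=0$. If $j=k-1$, we take

$$a=\alpha_{k-1},\qquad h=A^{-1}(\xi_k-\xi_{k-1})+d_{k-1}.$$

In both cases $a\|z_j\|^2\le D_{k-1}$. Since $[d_{k-1}]_1\le[Ld_{k-1}]_{-1}$, we also have $[h]_1\le3\sigma w^2$. Thus $\|h\|^2\le3w^2$ and $\alpha_k[h]_1\le4w^2$, which gives

$$\alpha_k^2[z_k]_1\le1.01\alpha_k^2[q]_1+C\alpha_kw^2,\qquad \|q\|^2\le1.01\|z_k\|^2+Cw^2 .$$

By (3.3), lemma 3.1 applies with $z=z_j$ and $\alpha=\alpha_k$. Therefore

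$$\alpha_k^2[z_k]_1\le1.13D_k+0.62D_{k-1}-0.05\alpha_k\|z_j\|^2+C\alpha_kw^2 .$$

Insert this in (3.4) and use $\|z_i\|^2\ge\frac12\|e_i\|^2-w^2$ for $i=j,k$. We get

$$\begin{aligned}V_{k+1}(\sigma)-V_k(\sigma)&\le-0.11D_k-0.13D_{k-1}-0.05\alpha_k\|z_j\|^2+C\alpha_kw^2\\&\le-0.055\alpha_k\|e_k\|^2-0.13D_{k-1}-0.025\alpha_k\|e_j\|^2+C_1\alpha_kw^2 .\end{aligned}$$

Finally $\alpha_k\sigma V_k(\sigma)\le\alpha_k\|e_k\|^2+D_{k-1}$, and (3.2) follows. □

With $\sigma=\mu$, the lemma bounds the gradient eventually by $O(\kappa^{3/2}\nu)$. To reach $O(\nu)$ we use an idea from the exact analyses in [4,13]: once the components belonging to small eigenvalues are negligible, they no longer influence the stepsize, and the cutoff $\sigma$ may be raised.

The difficulty is that errors keep entering these components, and each spectral scale can collect its own error of size $\nu$. We therefore let the cutoff tend to infinity at a prescribed time, and choose that time by averaging.

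**Theorem 3.3.** *There are absolute constants $c$, $C$ and $K$ with the following property. Suppose that the assumptions of section 2 hold for $k=0,\dots,N$ and that $\delta\kappa\le c$. Then*

$$\|e_k\|\le C\sqrt\kappa\,R\qquad(0\le k\le N+1). \tag{3.5}$$

*If moreover $N\ge C\kappa\log(2\mu R/\nu)$, then*

$$\min_{0\le k\le N}\|g_k\|\le K\nu . \tag{3.6}$$

*Proof.* We proceed in three steps.

*Step 1 (The errors are of size $\nu$ on average).* Put $\rho_k^2=\sum_{v\in\mathcal E_k}\|v\|^2$. By (2.2),

$$\rho_k^2\le8\nu^2+4(\delta\kappa)^2\mu^2\big(\|e_k\|^2+\|e_{j(k)}\|^2\big). \tag{3.7}$$

Apply lemma 3.2 with $\sigma=\mu$, so that $P=I$. The last term of (3.2) is at most $C_1\alpha_k\rho_k^2/\mu^2$. If $c\le1$ and $4C_1c^2\le1/80$, then with $\bar V=320C_1\nu^2/\mu^3$ we obtain

$$V_{k+1}(\mu)-\bar V\le\Big(1-\frac{\alpha_k\mu}{40}\Big)\big(V_k(\mu)-\bar V\big)-\frac{\alpha_k}{80}\big(\|e_k\|^2+\|e_{j(k)}\|^2\big). \tag{3.8}$$

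Since $\alpha_k\mu\ge1/(20\kappa)$, it follows that

$$V_k(\mu)\le\bar V+\Big(1-\frac1{800\kappa}\Big)^{k-1}V_1(\mu)\qquad(1\le k\le N+1). \tag{3.9}$$

We have $V_1(\mu)\lesssim R^2/\mu$, because $\alpha_0\le2/\mu$ and $\|z_0\|\le2\|e_0\|+\nu/\mu$. As $\|e_k\|^2\le LV_k(\mu)$, this proves (3.5).

By (3.9), there is an index $k_0$ with $1\le k_0\lesssim\kappa\log(2\mu R/\nu)$ such that $V_{k_0}(\mu)\le2\bar V$ whenever $k_0\le N$. To prove (3.6), it suffices to derive a contradiction from the assumptions

$$N\ge k_0+4800\kappa,\qquad \|g_k\|>K\nu\quad(0\le k\le N). \tag{3.10}$$

From now on $k\ge k_0$. Define the time

$$t_k=\alpha_{k_0}+\dots+\alpha_{k-1}.$$

Then $t_{k_0}=0$ and $t_N\ge240/\mu$. Let $\mathcal I$ be the set of $k$ with $t_k<240/\mu$. Each stepsize is at most $2/\mu$, so $\sum_{k\in\mathcal I}\alpha_k\le242/\mu$. Summing (3.8) over $\mathcal I$ gives

$$\sum_{k\in\mathcal I}\alpha_k\big(\|e_k\|^2+\|e_{j(k)}\|^2\big)\lesssim\bar V.$$

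Together with (3.7), this yields

$$\sum_{k\in\mathcal I}\alpha_k\rho_k^2\lesssim\nu^2/\mu . \tag{3.11}$$

*Step 2 (Choice of the moving cutoff).* Put $\varphi_\sigma(\lambda)=\min\{\lambda,\sigma^2/\lambda\}$. For $T\in[120/\mu,240/\mu]$ and $t_k<T$, define

$$\sigma_k=\frac{120}{T-t_k},\qquad S_k(T)=\alpha_k\sum_{v\in\mathcal E_k}v^T\varphi_{\sigma_k}(A)v,\qquad S(T)=\sum_{k:\,t_k<T}S_k(T).$$

For every $\lambda>0$,

$$\int_0^\infty\varphi_{120/r}(\lambda)\,dr=\int_0^{120/\lambda}\lambda\,dr+\int_{120/\lambda}^\infty\frac{120^2}{\lambda r^2}\,dr=240 .$$

This value does not depend on $\lambda$. Hence, by (3.11),

$$\int_{120/\mu}^{240/\mu}S(T)\,dT\le240\sum_{k\in\mathcal I}\alpha_k\rho_k^2\lesssim\nu^2/\mu .$$

We may therefore fix $T$ such that $S(T)\lesssim\nu^2$.

*Step 3 (The time $T$ is never reached).* For $t_k<T$ put

$$Q_k=I-P_{\sigma_k},\qquad \Psi_k=\|Q_kg_k\|^2+\sigma_k^3V_k(\sigma_k).$$

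We prove by induction that, for an absolute constant $C_2$ and all $k_0\le k\le N$,

$$t_k<T,\qquad \Psi_k\le\Psi_{k_0}+C_2\sum_{i=k_0}^{k-1}S_i(T),\qquad \|Q_kp_{j(k)}\|\le\frac{\|p_{j(k)}\|}{10}. \tag{3.12}$$

For $k=k_0$ we have $\sigma_k\le\mu$ and $Q_k=0$, so (3.12) holds. Also $\Psi_{k_0}\le2\mu^3\bar V\lesssim\nu^2$. Thus the middle inequality of (3.12) implies $\Psi_k\le C_3\nu^2$, with an absolute constant $C_3$ that does not depend on $K$.

Assume (3.12) for some $k<N$. Lemma 3.2 applies with $\sigma=\sigma_k$, so $\chi=\alpha_k\sigma_k\le1.05$. Consequently

$$T-t_{k+1}=(T-t_k)\Big(1-\frac\chi{120}\Big)>0,\qquad \sigma_{k+1}=\frac{\sigma_k}{1-\chi/120}\le2\sigma_k .$$

Since $(1-\chi/120)^3\ge1-\chi/40$, the contraction in (3.2) compensates for the growth of the cutoff:

$$\sigma_{k+1}^3V_{k+1}(\sigma_k)\le\sigma_k^3V_k(\sigma_k)+8C_1\alpha_k\sigma_k^2\sum_{v\in\mathcal E_k}[P_{\sigma_k}v]_{-1}. \tag{3.13}$$

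Now take a unit eigenvector with eigenvalue $\lambda<\sigma_k$. Let $g,g^+,\xi,d$ be the coordinates of $g_k,g_{k+1},\xi_k,d_k$ along it. With $\omega=\alpha_k\lambda\le1.05$ we have

$$g^+=(1-\omega)g+\omega(d/\alpha_k-\xi),\qquad |1-\omega|\le1-\omega/2 .$$

Convexity of the square gives $(g^+)^2\le g^2+2\omega(d/\alpha_k-\xi)^2$. Sum over an orthonormal basis of such eigenvectors and use $1/\alpha_k\le20L$. We get

$$\|Q_kg_{k+1}\|^2\le\|Q_kg_k\|^2+C\alpha_k\sum_{v\in\mathcal E_k}[Q_kv]_1 . \tag{3.14}$$

The eigenvalues in $[\sigma_k,\sigma_{k+1})$ satisfy $\lambda^2\le\sigma_{k+1}^3/\lambda$. Therefore

$$\Psi_{k+1}\le\|Q_kg_{k+1}\|^2+\sigma_{k+1}^3V_{k+1}(\sigma_k)\le\Psi_k+C_2S_k(T),$$

where the second inequality is the sum of (3.13) and (3.14). This proves the first two assertions of (3.12) for $k+1$.

The same comparison of eigenvalues gives $\|Q_{k+1}g_k\|^2\le8\Psi_k$. Hence $\|Q_{k+1}g_i\|^2\le8C_3\nu^2$ for both $i=k$ and $i=k+1$. By (3.10) and (2.4),

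$$\|Q_{k+1}g_i\|\le\frac{\sqrt{8C_3}}K\|g_i\|,\qquad \|\xi_i\|\le\Big(\frac1K+c\Big)\|g_i\| .$$

For large $K$ and small $c$, these bounds imply $\|Q_{k+1}p_i\|\le\|p_i\|/10$. This completes the induction.

Taking $k=N$ in (3.12), we find $t_N<T\le240/\mu$, a contradiction. □

## 4. Algorithms in floating point arithmetic

We use the standard model [10]. Each arithmetic operation and square root has relative error at most $u$, and neither underflow nor overflow occurs. Computed gradients and function values are written $\hat g$ and $\hat f$.

### 4.1. Linear systems

Let $A$ and $b\ne0$ consist of machine numbers, and let $\mu$ and $L$ be the extreme eigenvalues of $A$. The direct implementation of (1.3) is

$$\hat g_k=\mathrm{fl}(Ax_k-b),\qquad x_{k+1}=\mathrm{fl}(x_k-\alpha_k\hat g_k),\qquad \alpha_{k+1}=\mathrm{fl}\Big(\frac{\hat g_k^T\hat g_k}{\hat g_k^TA\hat g_k}\Big). \tag{4.1}$$

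We start with $x_0=0$ and $\alpha_0=\alpha_1$. There is no safeguard and no line search.

**Theorem 4.1.** *Let $A$ be symmetric positive definite with $n^{3/2}\kappa u\le c$. Within $C\kappa\log(1/u)$ iterations, (4.1) produces an iterate $x_k$ such that*

$$(A+\Delta A)x_k=b,\qquad \|\Delta A\|\le Cn^{3/2}u\,\|A\| .$$

*Proof.* There are diagonal matrices $E_k,E_k'$ of norm at most $u$ such that

$$x_{k+1}=(I+E_k)\big(x_k-\alpha_k(I+E_k')\hat g_k\big).$$

Put $p_k=(I+E_k)(I+E_k')\hat g_k$ and $d_k=E_kx_k$. The standard bounds [10, chapter 3] are

$$|\mathrm{fl}(v^Tw)-v^Tw|\lesssim nu\|v\|\|w\|,\qquad \|\mathrm{fl}(Av)-Av\|\lesssim n^{3/2}uL\|v\| .$$

Since $\|b\|\le L\|x^*\|$, they give (2.2) with $\delta=Cn^{3/2}u$ and $\nu=\delta L\|x^*\|$.

As long as $\|g_k\|>K\nu$, (2.4) shows that $p_k\ne0$. The computed numerator in (4.1) differs from $p_k^Tp_k$ by $O(nu)\|p_k\|^2$. The computed denominator differs from $p_k^TAp_k$ by $O(\delta L)\|p_k\|^2$, which is a relative error of $O(\delta\kappa)$. So for small $c$, (2.3) and the condition on $\alpha_0$ hold.

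We have $R\lesssim\kappa\|x^*\|$, hence $\mu R/\nu\lesssim1/u$. Theorem 3.3 gives an index $k\lesssim\kappa\log(1/u)$ with $\|g_k\|\le K\delta L\|x^*\|$. For small $c$ it follows that $\|e_k\|\le K\delta\kappa\|x^*\|\le\|x^*\|/2$, and so $\|x^*\|\le2\|x_k\|$. Take $\Delta A=-g_kx_k^T/\|x_k\|^2$. □

### 4.2. A guarded adaptive algorithm

For a general function the stepsize must be formed from differences. Suppose that a bound $\eta(x)\ge\|\hat g(x)-\nabla f(x)\|$ is available. With $s=x_k-x_{k-1}$ and $y=\hat g_k-\hat g_{k-1}$, we use

$$\alpha_k^{(1)}=\mathrm{fl}\Big(\frac{s^Ts}{s^Ty+(\eta(x_{k-1})+\eta(x_k))\|s\|}\Big). \tag{4.2}$$

The added term, which we call the guard, prevents gradient errors from lengthening the step. A different remedy for inaccurate gradient differences is studied in [16] for the BFGS method.

We also accept any trial point $x^+$ that passes the computed slope test

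$$\hat g(x^+)^T\hat g_k\ge\tfrac14\hat g_k^T\hat g_k . \tag{4.3}$$

The use of slopes in place of unreliable function values follows Hager and Zhang [9].

**Algorithm 4.2** (A guarded adaptive two-point stepsize gradient algorithm).

*Step 0 (Start).* Given $x_0$ and $\alpha_0$, compute $x_1=\mathrm{fl}(x_0-\alpha_0\hat g_0)$. Set $k:=1$ and initialize the line search of [5] at $x_1$, with reference value $f_{\rm r}=\hat f(x_1)$.

*Step 1 (Prepare the line search).* Update $f_{\rm r}$ as in [5, algorithm 2.1]. Set $\alpha:=\alpha_k^{(1)}$.

*Step 2 (Test the trial point).* Compute $x^+=\mathrm{fl}(x_k-\alpha\hat g_k)$. If it passes neither the function test of [5] nor (4.3), replace $\alpha$ by a number in $[0.1\alpha,0.9\alpha]$ and repeat this step.

*Step 3 (Update).* Set $\alpha_k=\alpha$, $x_{k+1}=x^+$ and $k:=k+1$. Go to Step 1.

Let $f_{\min}$ be the least computed function value at $x_1,\dots,x_k$, and let $f_{\max}$ be the largest of the last $M$ of these values. We need only three properties of the rules of [5].

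- **(R1)** The function test implies $\hat f(x^+)\le\mathrm{fl}(f_{\rm r}-10^{-4}\alpha\|\hat g_k\|^2)$.
- **(R2)** In Step 1, $f_{\rm r}$ is either kept or reset to a value in $[\hat f(x_k),f_{\max}]$.
- **(R3)** If $f_{\min}$ is eventually constant, resets occur infinitely often.

The next theorem uses none of them. It holds whatever the function test decides. In particular it covers arbitrary errors in $\hat f$, and it covers the method without line search, in which every first trial is accepted.

**Theorem 4.3.** *Let $f\in C^2$, $\nabla f(x^*)=0$, $A=\nabla^2f(x^*)$ and $\mu I\preceq A\preceq LI$. Suppose that*

$$nu\le\delta\le c/\kappa,\qquad uL\|x^*\|\le\nu,\qquad 1/(20L)\le\alpha_0\le2/\mu.$$

*Suppose also that, on the ball $\Omega$ with centre $x^*$ and radius $C\sqrt\kappa R$,*

$$\|\nabla^2f(x)-A\|\le\delta L,\qquad \|\hat g(x)-\nabla f(x)\|\le\eta(x)\le\nu+\delta L\|x-x^*\| .$$

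*Then algorithm 4.2 reaches $\|\nabla f(x_k)\|\le C\nu$ within $C\kappa\log(2\mu R/\nu)$ iterations.*

*If the guard is omitted and $\delta\le c/\kappa^2$, the same holds with the accuracy $C\kappa\nu$ in place of $C\nu$.*

*Proof.* We keep the notation $g_k=Ae_k$ and $\nu_k=\nu+\delta L\|e_k\|$. On $\Omega$ we have $\|\nabla f(x_k)\|\le2\|g_k\|$. So it suffices to bound the number of iterations during which $\|g_k\|>K'\nu$, where $K'\ge30K$ is a large absolute constant. During these iterations (2.4) gives

$$\nu_k\le\theta\|g_k\|,\qquad \theta=1/K'+\delta\kappa,$$

and $\theta$ can be made as small as we wish.

Let $x_k\in\Omega$ and $\alpha\ge1/(20L)$. Put $x^+=\mathrm{fl}(x_k-\alpha\hat g_k)$ and $p=(x_k-x^+)/\alpha$. Then $\|\hat g_k-g_k\|\le2\nu_k$, and

$$\|p-g_k\|\le20uL\|x_k\|+3u\|\hat g_k\|+2\nu_k\le30\nu_k . \tag{4.4}$$

Such a step therefore satisfies (2.1) and (2.2), with $d_k=0$ and with $30\nu,30\delta$ in place of $\nu,\delta$. We verify (2.3) by induction.

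Let $k\ge1$, and assume that the conditions of section 2 hold for all earlier steps. By (3.5), $x_{k-1}$ and $x_k$ lie in $\Omega$. By (4.4), $s=-\alpha_{k-1}p_{k-1}$ satisfies $\|s\|\ge\|g_{k-1}\|/(40L)$. With $\bar\eta=\eta(x_{k-1})+\eta(x_k)$, we get

$$\bar\eta\le2\nu_{k-1}+\delta L\|s\|\lesssim\theta L\|s\|,\qquad \|y-As\|\le\delta L\|s\|+\bar\eta . \tag{4.5}$$

The exact denominator of (4.2) thus lies between

$$s^TAs-\delta L\|s\|^2\qquad\text{and}\qquad s^TAs+\delta L\|s\|^2+2\bar\eta\|s\|.$$

The rounding errors in forming $s$, $y$ and this denominator change it by $O(nu)(\|y\|+\bar\eta)\|s\|=O(\delta L)\|s\|^2$. So its computed value lies between $(1-C\delta\kappa)s^TAs$ and $(1+C\theta)L\|s\|^2$. The numerator has relative error $O(nu)$. Hence

$$\frac1{2L}\le\alpha_k^{(1)}\le1.01\,\frac{s^Ts}{s^TAs}. \tag{4.6}$$

Every trial stepsize in $[1/(20L),\alpha_k^{(1)}]$ now satisfies (2.3) with $j=k-1$. By (3.5), its trial point lies in $\Omega$. If in addition $\alpha\le1/(2L)$, then

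$$\|\hat g(x^+)-\hat g_k\|\le(1+\delta)L\|x^+-x_k\|+\eta(x_k)+\eta(x^+)\le\big(\tfrac12+C\theta\big)\|\hat g_k\|, \tag{4.7}$$

so the computed test (4.3) succeeds. Only stepsizes above $1/(2L)$ can be rejected, and the search ends with $\alpha_k\ge1/(20L)$. This completes the induction, and theorem 3.3 gives the first assertion.

Without the guard, argue in the same way while $\|g_k\|>K'\kappa\nu$, with $\theta=1/(K'\kappa)+\delta\kappa$. Now $\kappa\theta$ is small. By (4.5), the computed value of $s^Ty$ is $(1+O(\kappa\theta))s^TAs$, so (4.6) holds again. □

For a linear system we may take $\eta(x)=Cn^{3/2}u(\|A\|\|x\|+\|b\|)$, and the hypotheses then hold on all of $\mathbb R^n$. Hence (4.2), without line search, is also backward stable when $n^{3/2}\kappa u\le c$. It needs one matrix–vector product per iteration, whereas (4.1) needs two.

We now remove the requirement that the starting point be close to $x^*$.

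**Theorem 4.4.** *Let $f\in C^2$ satisfy $\mu I\preceq\nabla^2f\preceq LI$ on $\mathbb R^n$, and let $1/(20L)\le\alpha_0\le2/\mu$. Suppose that at every evaluated point*

$$|\hat f-f|\le\varepsilon_f,\qquad \|\hat g-\nabla f\|\le\nu,$$

*where $\nu\ge uL\|x^*\|$, and take $\eta\equiv\nu$. There is $\varepsilon_0>0$, depending only on $f,\mu,L$ and a bound on $\|x_0\|$, with the following property. If $u,\nu,\varepsilon_f\le\varepsilon_0$, then algorithm 4.2 produces an iterate with $\|\nabla f(x_k)\|\le C\nu$, where $C$ is an absolute constant.*

*Proof.* Suppose that no such iterate occurs, and put $\delta=c/\kappa$. The estimates (4.4)–(4.7) remain valid everywhere if $g_k$ is replaced by $\nabla f(x_k)$ and $A$ by the mean Hessian between $x_{k-1}$ and $x_k$. So all trial stepsizes lie in $[1/(20L),2/\mu]$. In particular,

$$\|e_k\|+\|e_{k+1}\|\lesssim\|\nabla f(x_k)\|/\mu .$$

By continuity of the Hessian, there is $\tau>0$, depending only on $f,\mu,L$, such that theorem 4.3 applies with $x_k$ as its starting point whenever $\|\nabla f(x_k)\|\le\tau$ and $\varepsilon_0$ is small. Hence $\|\nabla f(x_k)\|>\tau$ for all $k$.

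We claim that $\hat f(x_{k+1})<f_{\rm r}$ at every iteration $k\geq 1$. If this holds at the earlier iterations, (R2) gives $\hat f(x_k)\le f_{\rm r}\le\hat f(x_1)$. Thus $x_k$ and its trial points lie in a fixed compact set, on which all errors tend to zero uniformly with $\varepsilon_0$.

If $x_{k+1}$ passes the function test, the claim follows from (R1), since $\alpha_k\|\hat g_k\|^2\ge\tau^2/(40L)$. If it passes (4.3), convexity gives, for small $\varepsilon_0$,

$$f(x_{k+1})-f(x_k)\le\nabla f(x_{k+1})^T(x_{k+1}-x_k)\le-\frac{\tau^2}{100L}<-2\varepsilon_f .$$

Then $\hat f(x_{k+1})<\hat f(x_k)\le f_{\rm r}$, and the claim holds again.

We finish, as in [5], by using the discreteness of machine numbers. Both $f_{\min}$ and $\Phi=\max\{f_{\rm r},f_{\max}\}$ are nonincreasing and take finitely many values, so they are eventually constant. All later function values are below $\Phi$. After $M$ more iterations we therefore have $f_{\max}<\Phi$ for good. By (R2) and (R3), a subsequent reset decreases $\Phi$. This is a contradiction. □

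## 5. Sharpness and counterexamples

**Example 5.1** (The three orders in theorem 3.3). Let $\mu$ and $L$ be eigenvalues of $A$.

(a) If $g_0$ is an eigenvector for $L$ of norm $\nu$, the stepsize is $1/L$, and the admissible errors $d_k=g_k/L$ keep the iterate fixed. So the accuracy $O(\nu)$ cannot be improved.

(b) If $\delta\kappa=2$ and $g_0$ is an eigenvector for $\mu$, the stepsize is $1/\mu$, and the admissible errors $\xi_k=-2g_k$ double $e_k$ at every step. So a bound on $\delta\kappa$ is necessary.

(c) Even without errors, there are starting points for which $\|g_k\|$ decreases exactly by the factor $(\kappa-1)/(\kappa+1)$ per iteration [12, proposition 2]. So the order of the iteration count is attained.

**Example 5.2** (Later iterates may be much worse). Take $A=\mathrm{diag}(1,\kappa)$, $x_0=x^*$, $d_k=0$ and $\xi_k\equiv\frac\nu2(1,\kappa^{-1/2})^T$. Let

$$\alpha_0=\alpha_1=\frac{p_0^Tp_0}{p_0^TAp_0}=\frac{\kappa+1}{2\kappa}.$$

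Then $p_2=(I-\alpha_0A)^2p_0$ has second component $\nu(\kappa-1)^2\kappa^{-1/2}/8$. Starting from the exact solution, the gradient rises to order $\kappa^{3/2}\nu$. This matches the bound that follows from (3.9) and $\|g_k\|^2\le L^3V_k(\mu)$.

The iteration should therefore be stopped by a test on $\|\hat g_k\|$. At the iterates supplied by our theorems, this norm is also $O(\nu)$.

**Example 5.3** (The unguarded formula loses a factor $\kappa$). Consider binary arithmetic with $t$ digits, rounding to nearest and no fused operations, so that $u=2^{-t}$. Let $\mu=2^{-m}$ with $2\le m\le t/2$, and put $\gamma=u/(2\mu)$. Take

$$A=\begin{pmatrix}1&\mu-1\\ \mu-1&1\end{pmatrix},\qquad b=(\mu-\gamma)\begin{pmatrix}1\\1\end{pmatrix},\qquad x_0=\begin{pmatrix}1\\1\end{pmatrix},\qquad \alpha_0=\frac12 .$$

All data are machine numbers, and $\kappa=2/\mu-1$. The vectors $\hat g_0=\gamma(1,1)^T$ and $x_1=(1-\gamma/2)(1,1)^T$ are computed exactly. In forming $Ax_1$, the product

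$$(1-\mu)(1-\gamma/2)=1-\mu-\gamma/2+u/4$$

is rounded to $1-\mu-\gamma/2$, since the machine numbers in $[1/2,1]$ are the multiples of $u$. Hence $\hat g_1=\hat g_0$, and (1.2) divides by zero. At this point

$$\frac{\|Ax_1-b\|}{\|A\|\|x_1\|}\ge\frac{\gamma-u/4}2\ge\frac{\kappa u}{10}.$$

In double precision with $m=26$, we have $\kappa\approx1.3\cdot10^8$ and $x^*=(3/4,3/4)^T$, while $x_1\approx(1,1)^T$. Thus both extra factors of $\kappa$ in the last part of theorem 4.3 are needed.

**Example 5.4** (A delay of two iterations is too long). Suppose that the steepest descent stepsize is computed at every third iteration and used three times. This is (2.3) with $j\in\{k-2,k-1,k\}$, and the method converges in exact arithmetic [7].

Take $A=\mathrm{diag}(1,\kappa)$ with $\kappa\ge20$, $\delta=256\kappa^{-3/2}$, $\xi_k=0$ and $e_0=(1,\kappa^{-3/2})^T$. Three exact steps give

$$e_3=\beta^3(1,-\kappa^{3/2})^T,\qquad \beta=\frac{\kappa-1}{2\kappa}\in\Big[\frac14,\frac12\Big].$$

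The next stepsize is $\alpha'=(1+\kappa^5)/(1+\kappa^6)\le0.1$, and $\|(I-\alpha'A)e_3\|\le1$. Since $\delta\|e_3\|\ge4$, an admissible $d_3$ makes $e_4=(2(1-\alpha')^{-2},0)^T$. With $d_4=0$ and $d_5=(0,2\kappa^{-3/2})^T$, we obtain $e_6=2e_0$.

Repeating the construction makes the iteration diverge, although $\delta\kappa\to0$ as $\kappa\to\infty$.

## 6. Concluding remarks

On strictly convex quadratics, the two-point stepsize gradient method needs no line search to control errors. If its stepsize is formed by (4.1) or (4.2), it is backward stable under a condition linear in $\kappa u$. Example 5.4 shows that this does not follow merely from convergence in exact arithmetic. It depends on the stepsize being delayed by at most one iteration.

Our constants have not been optimized, and the iteration bound is a worst-case one. It does not explain the faster convergence usually seen in practice, and we have not tested algorithm 4.2 numerically. Theorem 4.4 assumes strong convexity and gives no explicit value of $\varepsilon_0$. It remains to find a counterpart for nonconvex functions, where the iterates may approach a saddle point or a singular minimizer after the function values have ceased to be informative.
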